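# Prime factorization of dependence in nonparametric bigraphical models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In the Gaussian and nonparanormal bigraphical models, the columns of a random matrix can be made independent by transforming each row separately. We take this property as a nonparametric definition of separability. Suppose that finitely many rows have a positive joint density relative to the product of their marginal laws. We prove that the part of the rows that carries their mutual dependence splits into countably many independent, indecomposable columns. These columns are unique, with one exception: repeated Gaussian columns form matrix-normal blocks, which are unique as blocks but can be rotated. The rows may lie in any standard Borel spaces, the transformations need only be measurable, and no moments are required. Two further results concern real matrices with a positive, continuously differentiable density, under nondegeneracy conditions. First, every column has a monotone row-wise regression on the others, with errors independent of them, if and only if the matrix is nonparanormal with Kronecker correlation. Second, we give a necessary and sufficient condition for identifying independent scalar sources that are dependent across rows and mixed by homeomorphisms. Consequences for categorical data and directed graphs follow.

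*Some key words*: Bigraphical model; Darmois–Skitovich theorem; Gaussian copula; Identifiability; Matrix-normal distribution; Nonlinear independent component analysis.

## 1. INTRODUCTION

Matrix-valued observations are often described by the matrix-normal distribution (Dawid, 1981), whose covariance is the Kronecker product of a row factor and a column factor. The zeros of the two inverse factors define a pair of graphs, which can be estimated in high dimensions (Yin & Li, 2012; Zhou, 2014). The Kronecker assumption is useful because it allows dependence between columns to be removed by working inside each row, an operation known as sphering (Allen & Tibshirani, 2012). Building on Liu et al. (2009), Ning & Liu (2013) weakened normality by allowing an unknown monotone transformation of every entry. Their nonparanormal bigraphical model can still be sphered row by row, but it keeps a Gaussian copula.

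Two questions arise if the copula is also left unspecified. Is there a larger model in which each column can be regressed on the others, row by row? When a matrix can be sphered, are the resulting columns determined by its law? The second question is the identifiability problem of nonlinear independent component analysis, with rows playing the role of views or time points. For linear transformations the answer is well understood (Comon, 1994; Gutch & Theis, 2012; Anderson et al., 2014). For nonlinear transformations, the closest results give sufficient conditions for scalar sources with smooth densities and smooth mixing (Hyvärinen & Morioka, 2017; Gresele et al., 2019; Hälvä et al., 2021; Schell & Oberhauser, 2023).

We answer both questions. Our main result assumes only a positive joint density relative to the product of the row laws. It shows that the dependence among the rows always factorizes into indecomposable columns, which we call primes, and that rotation within matrix-normal blocks is the only source of nonuniqueness. Neither the number nor the dimension of the primes is specified in advance. The proof attaches to each row a linear space of log odds ratios, on which every nonlinear sphering acts by linear projections, and shows that these projections can fail to commute only on normal variables. For real matrices with a smooth positive density and nondegenerate dependence, the same method shows that the model of Ning & Liu (2013) is the only one admitting all the row-wise regressions. It also gives an exact identifiability criterion for scalar sources. All our results concern population distributions; we do not study estimation.

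## 2. BACKGROUND

### 2·1. *Notation*

For a matrix $X$, we write $X_{i*}$ for row $i$ and $X_{*k}$ for column $k$. A negative index denotes deletion, so $X_{i,-k}$ is row $i$ without its $k$th entry. The number of rows $p$ is finite and at least two. All $\sigma$-fields are completed, and relations between them hold up to null sets. The join of $\sigma$-fields is denoted by $\vee$, and the commutator $PQ-QP$ by $[P,Q]$. A correlation matrix is connected if the graph of its nonzero entries is connected. A sign matrix is a diagonal matrix with diagonal entries $\pm1$.

### 2·2. *The matrix-nonparanormal distribution and sphering*

We write $Z\sim\mathrm{MN}(0;U,V)$ if $\mathrm{vec}(Z)\sim N(0,V\otimes U)$. A $p\times q$ matrix $X$ is matrix-nonparanormal if $Z=\{f_{ik}(X_{ik})\}$ has such a law for some strictly monotone $f_{ik}$ and positive-definite $U$ and $V$ (Ning & Liu, 2013).

Two properties of this model make sense without reference to covariance. First, $ZV^{-1/2}$ has independent columns, and its $i$th row is an invertible function of $X_{i*}$. The same is true of $ZV^{-1/2}O$ for every orthogonal $O$. Second, with $B=V^{-1}$,
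$$
Z_{ik}=-\sum_{l\ne k}(B_{kl}/B_{kk})Z_{il}+E_{ik},\tag{1}
$$
where $E_{*k}$ is independent of $Z_{*,-k}$. Each column is therefore explained by the others through regressions that stay within rows, and these regressions define the column graph.

### 2·3. *Identifiability in independent component analysis*

The Darmois–Skitovich theorem (Darmois, 1953; Skitovich, 1953; Ghurye & Olkin, 1962) implies that linear mixtures of independent scalar sources can be unmixed when at most one source is normal (Comon, 1994); Forré (2026) gives a recent account. Gutch & Theis (2012) treated linear factorization into indecomposable vectors with finite covariance. With several rows and linear mixing, the obstruction consists of Gaussian components whose covariances agree up to scaling (Anderson et al., 2014).

Nonlinear mixtures cannot be unmixed from a single row (Hyvärinen & Pajunen, 1999), but dependence between rows helps. For example, Theorem 2 of Hälvä et al. (2021) identifies scalar sources when the densities and mixing are twice continuously differentiable. It requires that a mixed derivative of each log density vanish on no open set, and that on any open set this derivative have a certain product form for at most one source.

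## 3. NONPARAMETRIC BIGRAPHICAL MODEL

### 3·1. *Definition and positivity condition*

Let the rows $X_{1*},\ldots,X_{p*}$ be random elements of standard Borel spaces. We work on their product space, with joint law $\mathrm{pr}$. Let $\mu_i$ be the law of row $i$, let $\mu$ be the product of the $\mu_i$, and let $\mu_{-i}$ be the product with $\mu_i$ omitted.

*Condition* 1. The density $\kappa=\mathrm{d\,pr}/\mathrm d\mu$ exists and is positive $\mu$-almost everywhere.

Any positive Lebesgue density on $\mathbb R^{p\times q}$ satisfies this condition.

A *column* is a tuple $\mathcal A=(\mathcal A_1,\ldots,\mathcal A_p)$ of $\sigma$-fields with $\mathcal A_i\subset\sigma(X_{i*})$. Equivalently, it is a vector $\{a_1(X_{1*}),\ldots,a_p(X_{p*})\}$, considered up to invertible measurable recoding of each entry. Inclusions, joins and intersections of columns are taken row by row. We put $\sigma(\mathcal A)=\bigvee_i\mathcal A_i$, and call columns independent when these $\sigma$-fields are independent. A column is trivial if $\sigma(\mathcal A)$ is trivial. The whole matrix is the column $\mathcal X$ with entries $\sigma(X_{i*})$.

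DEFINITION 1. *A separation of $\mathcal A$ is a finite or countable family of independent columns $\mathcal A^k$ whose join is $\mathcal A$. We write $\mathcal A=\bigotimes_k\mathcal A^k$ and call each $\mathcal A^k$ a factor of $\mathcal A$.*

A separation of $\mathcal X$ is thus a representation
$$
X_{i*}=h_i(S_{i1},S_{i2},\ldots)\quad(i=1,\ldots,p),\tag{2}
$$
in which the columns of $S$ are independent and each $h_i$ is measurable and almost surely injective.

Variation in one row that is unrelated to the other rows can be mixed freely, so it must be set aside before we ask for uniqueness. Let $\mathcal A_i^\circ$ be generated by the conditional probabilities $\mathrm{pr}(F\mid\mathcal A_i)$ for $F\in\bigvee_{j\ne i}\mathcal A_j$. This is the minimal sufficient reduction of entry $i$ for the others, called the dependent part by Wolf & Wullschleger (2008). We call $\mathcal A^\circ$ the *shared part* of $\mathcal A$, and say that $\mathcal A$ is *reduced* if $\mathcal A^\circ=\mathcal A$. In particular, $\mathcal X$ is reduced if distinct values of each row give distinct conditional laws for the other rows.

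DEFINITION 2. *A column is prime if it is reduced and nontrivial and has no separation into two nontrivial columns. It is Gaussian if its entries are generated by jointly normal families. Two columns are isomorphic if their entries have generators with the same joint law.*

### 3·2. *Linearization*

Under Condition 1, the density of $\mathrm{pr}$ on $\sigma(\mathcal A)$ is $\kappa_{\mathcal A}=E_\mu\{\kappa\mid\sigma(\mathcal A)\}>0$. Write it as $\kappa_{\mathcal A}(x,y)$, where $x$ is row $i$ and $y$ comprises the other rows. Define
$$
D_{\mathcal A}(y,y')=\log\kappa_{\mathcal A}(\cdot,y)-\log\kappa_{\mathcal A}(\cdot,y').\tag{3}
$$
If $y$ and $y'$ are drawn independently from $\mu_{-i}$, then (3) is a random element of the separable space of measurable functions of row $i$, with the topology of convergence in probability. Let $L_i(\mathcal A)$ be the closed linear span of its support and the constants.

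PROPOSITION 1. *Under Condition* 1*, the following statements hold.*

(i) *The shared part $\mathcal A^\circ$ is the smallest column $\mathcal H$ for which $\kappa_{\mathcal A}$ is $\sigma(\mathcal H)$-measurable, and it is reduced.*

(ii) *The space $L_i(\mathcal A)$ generates $\mathcal A_i^\circ$.*

(iii) *If $\mathcal A=\mathcal B\otimes\mathcal C$, then $\kappa_{\mathcal A}=\kappa_{\mathcal B}\kappa_{\mathcal C}$ and $L_i(\mathcal A)=L_i(\mathcal B)+L_i(\mathcal C)$.*

(iv) *If $\mathcal A=\bigotimes_k\mathcal A^k$, then $\mathcal A^\circ=\bigotimes_k(\mathcal A^k)^\circ$. Every factor of a reduced column is reduced.*

Proofs are given in the Appendix. Part (ii) follows the classical construction of minimal sufficient statistics from loglikelihood ratios (Dynkin, 1951). Part (iii) is the essential step: the space $L_i(\mathcal X)$ depends only on the law of $X$, yet every separation splits it linearly.

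## 4. FACTORIZATION AND IDENTIFIABILITY

We begin with existence.

THEOREM 1. *Under Condition* 1*, the shared part $\mathcal X^\circ$ has a separation into finitely or countably many primes. The separation is empty if the rows are independent.*

In a prime separation, call a prime a *twin* if it is Gaussian and isomorphic to another member of the separation. Call the join of an isomorphism class of twins a *block*.

THEOREM 2. *Under Condition* 1*, every prime separation of $\mathcal X^\circ$ has the following properties.*

(i) *A prime that is not a twin is contained in a single column of every separation of $\mathcal X$ or of $\mathcal X^\circ$. It belongs to every prime separation of $\mathcal X^\circ$.*

(ii) *Every other prime separation has the same blocks. Within each block it has the same finite number $m\geqslant2$ of primes, of the same isomorphism type.*

(iii) *Each block is generated by a matrix $Z\sim\mathrm{MN}(0;U,I_m)$. The finitely or countably many rows of $Z$ fall into $p$ groups, of which the $i$th generates entry $i$ of the block. For every orthogonal $O$, the columns of $ZO$ form a prime separation of the block. In every prime separation of $\mathcal X^\circ$, the primes of this block are generated by linear functions of $Z$.*

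*Remark* 1. Suppose that the columns of $S$ in (2) are prime, that there are no twins, and that Condition 1 holds. Then the law of $X$ determines the number of sources and each $S_{ik}$, up to invertible recoding and one permutation of the columns. The sources may be discrete, vector-valued or infinite-dimensional. The conclusion persists if each row also contains independent private noise, because such noise forms a column with trivial shared part.

*Remark* 2. Neither normality nor Kronecker structure is assumed in Theorem 2; both are forced by nonuniqueness. The result resembles the decomposition theorem of de Rham (1952) and its metric version (Foertsch & Lytchak, 2008), with matrix-normal blocks in place of the Euclidean factor.

Write $X\otimes Y$ for independent copies of $X$ and $Y$ placed side by side, and $\cong$ for isomorphism.

COROLLARY 1. *Let $X$, $Y$ and $W$ be reduced, have $p$ rows and satisfy Condition* 1*. Each is determined up to isomorphism by the multiplicities of its primes, and these are finite. If $X\otimes W\cong Y\otimes W$, or if $X^{\otimes n}\cong Y^{\otimes n}$ for some $n\geqslant1$, then $X\cong Y$.*

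COROLLARY 2. *Assume Condition* 1*. If $\kappa$ is bounded above, or is bounded away from zero, or if at least $p-1$ rows are discrete, then no prime is Gaussian. The prime separation of $\mathcal X^\circ$ is then unique up to order.*

We now turn to real $p\times q$ matrices with $q\geqslant2$. Say that column $k$ has a *row-wise regression* on the others if
$$
X_{ik}=r_{ik}(X_{i,-k},E_{ik})\quad(i=1,\ldots,p),\tag{4}
$$
where $E_{*k}$ is independent of $X_{*,-k}$, each $r_{ik}$ is continuous, and each $r_{ik}(z,\cdot)$ is an increasing bijection of $\mathbb R$. This is the nonparametric form of (1). The functions may differ between rows, the errors need not be additive, and their joint law is unspecified. We use the following conditions.

*Condition* 2. The matrix has a positive, continuously differentiable density $\pi$ on $\mathbb R^{p\times q}$.

*Condition* 3. For no row is there a nonconstant continuous path of values $x$ along which $\pi(x,\cdot)$, as a function of the other rows, stays proportional to a fixed function.

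*Condition* 4. The entries cannot be partitioned into two nonempty independent sets.

Condition 3 says that moving one row changes the conditional law of the others. Conditions 3 and 4 hold in the nonparanormal bigraphical model when both of its graphs are connected.

THEOREM 3. *Let $p,q\geqslant2$. Under Conditions* 2–4*, every column of $X$ has a row-wise regression on the others if and only if $X$ is matrix-nonparanormal.*

*Remark* 3. Under these conditions, the model of Ning & Liu (2013) cannot be enlarged while keeping (4). The hypothesis concerns only the columns, but the conclusion is symmetric, so the corresponding regressions for the rows follow. A related rigidity, for the particular transformation in the Lukacs characterization of the gamma law, was found by Bobecka & Wesołowski (2004).

*Remark* 4. The error $E_{ik}$ is a monotone function of the conditional quantile residual of $X_{ik}$ given the rest of its row. Theorem 3 therefore reduces the whole model, including its Gaussian copula, to $q$ independence statements about such residuals. The diagnostic in the supplement of Ning & Liu (2013) checks only a product identity for correlations.

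Finally, let $S$ be a real $p\times q$ matrix with independent columns. Consider all matrices $T$ with independent columns such that $T_{i*}=h_i(S_{i*})$ for homeomorphisms $h_i$ of $\mathbb R^q$. Call $S$ *identifiable* if, for every such $T$, there is a permutation $\tau$ for which each $T_{i\tau(k)}$ is a strictly monotone function of $S_{ik}$. Write the density of column $k$ as $\pi_k(s,\cdot)$, where $s$ is its $i$th entry. Call entry $(i,k)$ *flat* if $\pi_k(s,\cdot)$ is proportional to a fixed function for all $s$ in some open interval.

THEOREM 4. *Let $p,q\geqslant2$. Suppose that the columns of $S$ are independent, and that each has a positive, continuously differentiable density on $\mathbb R^p$ and satisfies Condition* 4*. Then $S$ is identifiable if and only if*

(a) *no row contains two flat entries; and*

(b) *no two columns can be given the same normal law by strictly monotone transformations of their entries.*

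*Remark* 5. This is a nonlinear counterpart of the criterion of Comon (1994). Unlike the derivative conditions in § 2·3, condition (b) is global. Two columns may resemble the same Gaussian copula on a large set and still be identifiable.

## 5. EXAMPLES

### 5·1. *Directional sources*

Let $p=2$, and let a column be a pair $(s,t)$ of unit vectors in $\mathbb R^d$, where $d\geqslant2$. Give it a density proportional to $\exp(\theta s^{\mathrm T}t)$, with $\theta\ne0$. The spaces $L_1$ and $L_2$ consist of the affine functions, so the column is reduced.

By Proposition 1, a nontrivial separation would split the linear functions of $s$ into two nonzero independent subspaces. These would be orthogonal because $s$ is uniform. The squared lengths of the two projections are nonconstant and sum to one, which contradicts independence. Hence the column is prime.

Since $\kappa$ is bounded, Corollary 2 identifies any finite collection of such sources after arbitrary measurable injective mixing within rows. This holds even when the sources are identically distributed and their dimensions are unknown.

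### 5·2. *Sources with a Gaussian odds ratio*

Let $p=2$, and let every column have density proportional to $\exp(st-s^4-t^4)$. All the mixed derivatives of the log densities equal one, so the condition of Hälvä et al. (2021) fails on every open set.

No entry is flat. A Gaussian copula with normal scores $\zeta_1$ and $\zeta_2$ has log odds ratio proportional to $\{\zeta_1(s)-\zeta_1(s')\}\{\zeta_2(t)-\zeta_2(t')\}$. Here this would force both scores to be affine, making $(s,t)$ normal, which it is not. Theorem 4 shows that the sources are identifiable.

## 6. EXTENSIONS

### 6·1. *Categorical bigraphical model*

Suppose that the rows are categorical, so that their law is a $p$-way table. Passing to the shared part merges categories whose slices are proportional. If all cells are positive, Corollary 2 shows that the merged table is a Kronecker product of indecomposable tables in exactly one way, up to order and relabelling. No latent normal variables are needed. McKenzie (1971) obtained unique factorization results of a similar form for relational structures.

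Positivity cannot be dropped. Let both rows equal $N$, where $\mathrm{pr}(N=n)\propto\theta^n$ for $n=0,\ldots,5$ and $0<\theta<1$. Each of the pairs $(N\bmod2,\lfloor N/2\rfloor)$ and $(N\bmod3,\lfloor N/3\rfloor)$ has independent components. Each component gives a prime column, because it takes only two or three values. The binary primes have odds $\theta$ and $\theta^3$, so even the isomorphism types differ.

### 6·2. *Directed bigraphical model*

Give each row a directed acyclic graph on the columns, with parent sets $\mathrm{pa}(i,k)$, and suppose that
$$
X_{ik}=r_{ik}(X_{i,\mathrm{pa}(i,k)},S_{ik}).\tag{5}
$$
Here the columns of $S$ are independent, and each $r_{ik}$ is as in (4) and depends on every parent.

COROLLARY 3. *Suppose that $S$ satisfies the hypotheses of Theorem* 4*, including* (a) *and* (b)*. Then every representation* (5) *of the law of $X$ has the same directed graphs. It also has the same functions $r_{ik}$, up to increasing transformations of their error arguments.*

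With one row, identifying directions requires restrictions on the mechanisms, such as those of Zhang & Hyvärinen (2009). Heurtebise et al. (2025) used correlation between views to identify linear mechanisms. Corollary 3 needs only two dependent rows and allows any continuous mechanisms of the monotone form (4).

## APPENDIX

### *Proof of Proposition* 1

For $F\in\bigvee_{j\neq i}\mathcal A_j$, we have $\mathrm{pr}(F\mid\mathcal A_i)=\int_F\kappa_{\mathcal A}(\cdot,y)\,\mu_{-i}(\mathrm dy)$. By Fubini's theorem, three properties of a $\sigma$-field $\mathcal H_i\subset\sigma(X_{i*})$ are equivalent: it contains $\mathcal A_i^\circ$; it makes $\kappa_{\mathcal A}(\cdot,y)$ measurable for almost every $y$; and conditional expectation given $\mathcal H_i$, applied to the $i$th argument, leaves $\kappa_{\mathcal A}$ unchanged. These conditional expectations commute for different $i$, and their product is $E_\mu\{\cdot\mid\sigma(\mathcal H)\}$. This proves the first assertion of (i). It follows that $\kappa_{\mathcal A^\circ}=\kappa_{\mathcal A}$, so $\mathcal A^\circ$ is reduced.

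For (ii), let $\mathcal H_i$ be generated by $L_i(\mathcal A)$. The preceding paragraph gives $\mathcal H_i\subset\mathcal A_i^\circ$. Conversely, fix $y'$ such that $\kappa_{\mathcal A}(\cdot,y)/\kappa_{\mathcal A}(\cdot,y')$ is $\mathcal H_i$-measurable for almost every $y$. Its integral over $y$ is $1/\kappa_{\mathcal A}(\cdot,y')$, which is therefore $\mathcal H_i$-measurable. Hence so is $\kappa_{\mathcal A}(\cdot,y)$ for almost every $y$.

In (iii), $\sigma(\mathcal B)$ and $\sigma(\mathcal C)$ are independent under both $\mathrm{pr}$ and $\mu$, so the densities multiply. Thus $D_{\mathcal A}=D_{\mathcal B}+D_{\mathcal C}$, with independent summands. Each summand is a difference of independent, identically distributed elements, so its support contains zero. The support of $D_{\mathcal A}$ therefore contains both supports, and $L_i(\mathcal A)$ is the closure of $L_i(\mathcal B)+L_i(\mathcal C)$.

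This sum is closed. If $b_n+c_n$ converges in probability, with $b_n\in L_i(\mathcal B)$ and $c_n\in L_i(\mathcal C)$, pass to an almost surely convergent subsequence. By independence and Fubini's theorem, fixing a typical value of a generator of $\mathcal C_i$ gives constants $t_n$ for which $b_n+t_n$ converges almost surely. Then $c_n-t_n$ also converges.

For (iv), parts (ii) and (iii) give $(\mathcal A^k)^\circ\subset\mathcal A^\circ$. Martingale convergence gives $\kappa_{\mathcal A}=\lim_n\prod_{k\leqslant n}\kappa_{\mathcal A^k}$, so (i) gives the reverse inclusion for the join. Finally, suppose that $\mathcal B\otimes\mathcal C$ is reduced. Every bounded $\mathcal B_i$-measurable $b$ satisfies $b=E(b\mid\mathcal B_i^\circ\vee\mathcal C_i^\circ)=E(b\mid\mathcal B_i^\circ)$, so $\mathcal B$ is reduced. □

### *Proof of Theorem* 1

Define $w(\mathcal A)=-\log E_\mu(\kappa_{\mathcal A}^{1/2})$, which is finite and nonnegative. Regard $\kappa_{\mathcal A}^{1/2}$ as a Hilbert–Schmidt kernel between row $i$ and the other rows under $\mu$. Let $s_{i1}\geqslant s_{i2}\geqslant\cdots$ be its singular values, padded with zeros, and put $\rho(\mathcal A)=\max_i s_{i2}/s_{i1}$.

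We have $\sum_js_{ij}^2=1$, and testing the kernel on constants gives $s_{i1}\geqslant e^{-w(\mathcal A)}$. The kernel of $\mathcal B\otimes\mathcal C$ is a tensor product, so its singular values are products. Therefore
$$
w(\mathcal B\otimes\mathcal C)=w(\mathcal B)+w(\mathcal C),\qquad
\rho(\mathcal B\otimes\mathcal C)=\max\{\rho(\mathcal B),\rho(\mathcal C)\},\qquad
\rho^2\leqslant e^{2w}-1.\tag{A1}
$$
The middle identity parallels the rule for maximal correlation (Witsenhausen, 1975).

If $\rho(\mathcal A)=0$, then $\kappa_{\mathcal A}(x,y)$ has product form for each row. Since its integral over $y$ is one, it does not depend on $x$, and so $\kappa_{\mathcal A}=1$. Hence both $\rho$ and $w$ are positive on nontrivial reduced columns.

LEMMA A1. *Let $\mathcal A^0$ be reduced, let $\mathcal A^{n-1}=\mathcal A^n\otimes\mathcal B^n$ for $n\geqslant1$, and put $\mathcal A^\infty=\bigcap_n\mathcal A^n$. Then $w(\mathcal A^n)\to w(\mathcal A^\infty)$, and $\mathcal A^m=\mathcal A^\infty\otimes\bigotimes_{n>m}\mathcal B^n$ for every $m$.*

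*Proof.* By reverse martingale convergence, $E_\mu\{u\mid\sigma(\mathcal A^n)\}\to E_\mu\{u\mid\sigma(\mathcal A^\infty)\}$ in $L^1(\mu)$ when $u$ is a product of bounded functions of single rows. Such products span a dense subspace, so $\kappa_{\mathcal A^n}\to\kappa_{\mathcal A^\infty}$ in $L^1(\mu)$. The convergence of $w$ follows.

The columns $\mathcal A^\infty,\mathcal B^{m+1},\mathcal B^{m+2},\ldots$ are independent. Letting $n\to\infty$ in $\kappa_{\mathcal A^m}=\kappa_{\mathcal A^n}\prod_{m<j\leqslant n}\kappa_{\mathcal B^j}$ shows that $\kappa_{\mathcal A^m}$ is measurable with respect to their join. As $\mathcal A^m$ is reduced, this join equals $\mathcal A^m$. □

We claim that every nontrivial reduced column $\mathcal A^0$ has a prime factor with the same value $\rho_0$ of $\rho$. Among the factors of $\mathcal A^{n-1}$ with $\rho=\rho_0$, choose $\mathcal A^n$ with $w$ within $1/n$ of the infimum. By Lemma A1, $\mathcal A^n=\mathcal A^\infty\otimes\mathcal C^n$ with $w(\mathcal C^n)\to0$. Then (A1) gives $\rho(\mathcal A^\infty)=\rho_0$.

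Suppose that $\mathcal A^\infty=\mathcal B\otimes\mathcal C$, labelled so that $\rho(\mathcal B)=\rho_0$. Since $\mathcal B$ was a candidate at every step, $w(\mathcal B)\geqslant w(\mathcal A^\infty)$. Thus $w(\mathcal C)=0$ and $\mathcal C$ is trivial. Hence $\mathcal A^\infty$ is prime, proving the claim.

Now start afresh from $\mathcal A^0=\mathcal X^\circ$. Write $\mathcal A^{n-1}=\mathcal A^n\otimes\mathcal S^n$, where $\mathcal S^n$ is prime and $\rho(\mathcal S^n)=\rho(\mathcal A^{n-1})$. Stop if the remainder is trivial. Otherwise $\sum_nw(\mathcal S^n)\leqslant w(\mathcal X)<\infty$, so $\rho(\mathcal A^n)\to0$ by (A1). The column $\mathcal A^\infty$ is a factor of every $\mathcal A^n$, so it has $\rho=0$ and is trivial. Lemma A1 gives $\mathcal X^\circ=\bigotimes_n\mathcal S^n$. □

### *A Darmois–Skitovich lemma without moments*

Let $L$ be a vector space of real random variables, taken modulo constants. A *splitting* of $L$ is a pair of independent $\sigma$-fields $(\mathcal G,\mathcal G')$ such that every $u\in L$ is the sum of a $\mathcal G$-measurable element $Pu$ of $L$ and a $\mathcal G'$-measurable element of $L$. The decomposition is unique, so $P$ is a linear projection.

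Fix a family $\mathcal P$ of splittings. A subspace is invariant if all their projections preserve it. Let $G$ be the smallest invariant subspace containing the ranges of all commutators $[P,Q]$.

When $\mathcal P$ is finite, a *cell* is an intersection formed by choosing one $\sigma$-field from each splitting. The cells are mutually independent, as is seen by applying the splittings in turn. Each joint eigenspace of the projections is measurable with respect to the corresponding cell.

LEMMA A2. (a) *The elements of $G$ are jointly normal.*

(b) *If $\mathcal P$ is finite, $G$ is independent of the join of the cells. For any $\mathcal P$, it is independent of every invariant subspace on which the projections commute.*

(c) *Centre the elements of $G$, and suppose that its mean-square closure $\Gamma$ lies in $L$. Then $L=\Gamma\oplus N$, where $N$ is invariant and the projections commute on $N$. On $\Gamma$ they are orthogonal projections with no common eigenvector.*

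*Proof.* Put $\varphi(u)=E(e^{\mathrm iu})$, choosing representatives linearly on each finite-dimensional subspace. Let $\psi$ be a local continuous logarithm of $\varphi$. We claim that, for $g\in G$ and any finite-dimensional subspace $F$ containing $g$,
$$
\partial_g\psi\text{ is locally affine on }\{u\in F:\varphi(u)\ne0\},\tag{A2}
$$
where the derivative is taken in the sense of distributions.

The element $g$ is a finite sum of terms $P_1\cdots P_m[P,Q]a$. Enlarge $F$ to a finite-dimensional space $F'$ by adding these elements $a$, and then the images of $F$ and of each $a$ under all products of sufficiently large bounded length in the projections involved.

If $b\in PL$ and $c\in(1-P)L$, independence gives
$$
\varphi(u+b+c)\varphi(u)=\varphi(u+b)\varphi(u+c).
$$
Mollify $\psi$ on a small ball of $F'$ around a point of $F$ at which $\varphi\ne0$. The third derivative $T$ of the mollified function, at any point, is a symmetric trilinear form. It vanishes when one argument is in $PL$ and another is in $(1-P)L$. Hence $T(Pa,b,c)=T(a,Pb,c)$ whenever $a,b,c,Pa,Pb\in F'$.

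Following the argument that the centre of a cubic form is commutative (Harrison, 1975), we obtain
$$
T(PQa,b,c)=T(Qa,Pb,c)=T(a,Pb,Qc)=T(Pa,b,Qc)=T(QPa,b,c).
$$
After moving $P_1,\ldots,P_m$ to the second argument, this shows that $T(g,b,c)=0$ for all $b,c\in F$. Restrict the mollified functions to $F$ and pass to their locally uniform limit. This proves (A2).

Taking $F$ to be the span of $g$ shows that the characteristic function of $g$ agrees with a normal one near zero. A normal law is determined by its moments, so $g$ is normal. Since $G$ is a vector space, (a) follows.

For (b), first let $\mathcal P$ be finite. Choose one event from each cell, and suppose that their intersection $C$ has positive probability. For every splitting, $C$ is the intersection of an event in $\mathcal G$ and an event in $\mathcal G'$. Each splitting therefore remains a splitting under $\mathrm{pr}(\cdot\mid C)$, with the same decompositions. By (a), each $g\in G$ is conditionally normal, possibly degenerate.

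Replacing the chosen events by their complements in all possible ways expresses the normal law of $g$ as a finite mixture of normal laws. Finite normal mixtures have unique mixing distributions (Teicher, 1963); degenerate components are covered by adding independent normal noise. Thus $g$ is independent of $C$. These events form a generating $\pi$-system for the join of the cells, and the Cramér–Wold device gives the first assertion.

For general $\mathcal P$, each $g\in G$ involves only a finite subfamily. An invariant subspace on which the projections commute is a sum of joint eigenspaces of that subfamily. It is therefore independent of $g$, and the second assertion follows in the same way.

For (c), each $P$ is orthogonal on $G$ by independence, and hence on $\Gamma$ by continuity. Since $g\in G$ is integrable and centred, $\partial_g\psi(u)=\mathrm iE(ge^{\mathrm iu})/\varphi(u)$ is continuous where $\varphi\neq0$ and vanishes at zero. By (A2), there is a bilinear form $\beta$ on $G\times L$ such that
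$$
E(ge^{\mathrm itu})=\mathrm it\,\beta(g,u)\,\varphi(tu)\quad(|t|\leqslant t_u).\tag{A3}
$$
Here $t_u>0$ is any number for which $\varphi(tu)$ has no zero on this interval, so it does not depend on $g$. Complex conjugation shows that $\beta$ is real. Moreover,
$$
|\beta(g,u)|\leqslant \{E(g^2)\}^{1/2}/\{t_u|\varphi(t_uu)|\}.
$$
The Riesz theorem gives a linear map $R:L\to\Gamma$ with $\beta(g,u)=\mathrm{cov}(g,Ru)$. By joint normality, $R$ is the identity on $\Gamma$.

Independence and (A3) give $\beta\{Pg,(1-P)u\}=\beta\{(1-P)g,Pu\}=0$. Hence $\beta(Pg,u)=\beta(g,Pu)$, and so $RP=PR$. Thus $N=\ker R$ is invariant, $L=\Gamma\oplus N$, and $[P,Q]N\subset N\cap\Gamma=\{0\}$.

Finally, $G$ is spanned by terms $P_1\cdots P_m[P,Q]a$ with $a\in\Gamma$. Taking adjoints shows that a common eigenvector in $\Gamma$ would be orthogonal to all these terms, which is impossible. □

### *Proof of Theorem* 2

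By Proposition 1(iv), we may assume that $\mathcal X$ is reduced. Write $L_i=L_i(\mathcal X)$. Each separation $\mathcal X=\mathcal B\otimes\mathcal C$ splits every $L_i$ and their sum, with $PL_i=L_i(\mathcal B)$. Let $\mathcal P$ consist of all these splittings.

Since $L_i$ is closed, Lemma A2(c) gives $L_i=\Gamma_i\oplus N_i$. Apply parts (a) and (b) to $\sum_iL_i$. They show that the closed span $\Gamma$ of the $\Gamma_i$ is Gaussian and independent of $N=\sum_iN_i$. Each $P\in\mathcal P$ acts as an orthogonal projection on $\Gamma$ and preserves $\Gamma_i$. It therefore commutes with the orthogonal projection $\Pi_i$ onto $\Gamma_i$.

For a separation $(\mathcal T^l)$, let $Q_l$ be the projection that splits $\mathcal T^l$ from the remaining columns. A variable annihilated by every $Q_l$ is measurable with respect to $\bigcap_l\bigvee_{j\ne l}\sigma(\mathcal T^j)$. This $\sigma$-field is trivial by independence and the zero-one law. Hence, on both $\sum_iL_i$ and $\Gamma$,
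$$
\bigcap_l\ker Q_l=\{0\}.\tag{A4}
$$

Let $(\mathcal S^k)$ be a prime separation, with projections $P_k$. The spaces $P_k\Gamma_i$ and $P_kN_i$ generate a separation of $\mathcal S^k$. Thus either $P_k\Gamma=\{0\}$ or $P_kN=\{0\}$. We call these primes of the first and second kind, respectively.

*Step* 1: *primes of the first kind.* Any $Q\in\mathcal P$ commutes with $P_k$ on $N$. The spaces $QP_kN_i$ and $(1-Q)P_kN_i$ therefore generate a separation of $\mathcal S^k$. Since $\mathcal S^k$ is prime, $Q$ is zero or the identity on $P_kN$.

Given any separation $(\mathcal T^l)$, equation (A4) shows that some $Q_l$ is the identity there, so $\mathcal S^k\subset\mathcal T^l$. If $(\mathcal T^l)$ is a prime separation, then this $\mathcal T^l$ is also of the first kind. By symmetry it lies in one of the $\mathcal S^j$, necessarily $\mathcal S^k$. Thus $\mathcal S^k=\mathcal T^l$.

*Step* 2: *primes of the second kind.* These primes are Gaussian. By (A4), $\Gamma$ is the orthogonal sum of their spaces $H_k=P_k\Gamma$.

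Each $H_k$ is irreducible under $\Pi_1,\ldots,\Pi_p$. Indeed, suppose that $H_k=H\oplus H'$ is an orthogonal decomposition preserved by all $\Pi_i$. Then $P_k\Gamma_i=(\Gamma_i\cap H)\oplus(\Gamma_i\cap H')$, which gives a separation of $\mathcal S^k$. The spaces $P_k\Gamma_i$ together span a dense subspace of $H_k$, so primality forces $H$ or $H'$ to vanish.

Let $J$ be a nonzero bounded map between two such irreducible spaces that commutes with every $\Pi_i$. The spectral projections of $J^*J$ and $JJ^*$ also commute with every $\Pi_i$, so both operators are scalar. Hence $J$ is a multiple of a surjective isometry that respects the rows. As the spaces are Gaussian, the two primes are isomorphic. This is the usual argument for Schur's lemma.

Apply it to the orthogonal projection from $H_k$ onto the space of a prime in another prime separation. It shows that nonisomorphic primes of the second kind have orthogonal spaces. Consequently, the closed span of the $H_k$ of one isomorphism type is the same for every prime separation. So is the join of those primes, whose $i$th entry is generated by the intersection of that span with $\Gamma_i$. By additivity of $w$, their number is finite and equals the value of $w$ for their join divided by its value for one prime.

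*Step* 3: *the second kind consists exactly of the twins.* Suppose that $\mathcal S^k$ is of the second kind and is isomorphic to no other member. For any $Q\in\mathcal P$, Step 2 shows that $P_jQ$ vanishes on $H_k$ for $j\ne k$. Hence $Q$ preserves $H_k$ and is scalar on it. A nonzero element of some $P_k\Gamma_i$ is then a common eigenvector, contrary to Lemma A2(c).

Conversely, two isomorphic twins are generated by independent, identically distributed centred normal families $Y$ and $Y'$. Replacing them by $(Y\pm Y')/\surd2$ gives a separation in which no column contains either twin. By Step 1, they are not of the first kind. This proves (i) and (ii).

For (iii), choose one prime in a block and orthonormal bases of its spaces $P_k\Gamma_i$. Transport these bases to the other primes by isomorphisms. The spaces $L_i(\cdot)$ are defined by the law, so the transported bases span the corresponding spaces of those primes. Arranging the $m$ independent copies as columns gives $Z$. The matrix $ZO$ has the same law and generates the same row $\sigma$-fields. The last assertion follows from Step 2. □

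### *Proofs of Corollaries* 1 *and* 2

Multiplicities are well defined by Theorem 2 and finite by additivity of $w$. They determine a reduced matrix up to isomorphism, and they add under $\otimes$. This proves Corollary 1.

A Gaussian prime contains two correlated normal variables in different rows, so two rows are not discrete. The density of this pair relative to its margins is a conditional expectation of $\kappa$ under $\mu$. It has essential infimum zero and is unbounded. Each hypothesis of Corollary 2 excludes this, and Theorem 2(i) applies. □

### *Two lemmas for real matrices*

Under Condition 2, let $M_i$ be the linear span, modulo constants, of the functions
$$
x\mapsto\log\pi(x,y)-\log\pi(x,y'),\tag{A5}
$$
where $x$ is row $i$ and $y,y'$ are arbitrary. These functions are continuously differentiable. They agree with (3) up to constants and depend continuously on $(y,y')$. Thus $M_i$ is dense in $L_i(\mathcal X)$ and generates $\mathcal X_i^\circ$.

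Call a separation into two columns *continuous* if it is given by homeomorphisms $x\mapsto\{u_i(x),v_i(x)\}$ from $\mathbb R^q$ onto $\mathbb R\times\mathbb R^{q-1}$. A regression (4) gives the continuous separation $(E_{*k},X_{*,-k})$.

LEMMA A3. *Assume Condition* 2*. Every continuous separation splits $M_i$ into functions of $u_i$ alone and functions of $v_i$ alone. Consider a finite family of continuous separations that includes a row-wise regression, with projection $P_k$, for each column $k$. Then $M_i=\Gamma_i\oplus N_i$ as in Lemma* A2(c)*. Each nonzero $P_kM_i$ is either a line in $\Gamma_i$ or a single joint eigenspace in $N_i$.*

*Proof.* Suppose that $x,x'$ have the same $u$-coordinate and $y,y'$ have the same $v$-coordinates. Factorization of $\kappa$ gives
$$
\pi(x,y)\pi(x',y')=\pi(x,y')\pi(x',y)
$$
almost surely when the free coordinates are drawn independently from their marginal laws. Continuity and full support extend the identity everywhere. Thus (A5) is a function of $u_i$ alone when $y,y'$ differ only in their $u$-coordinates, and likewise for $v$. Inserting an intermediate point between arbitrary $y$ and $y'$ proves the first assertion.

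No two nonzero elements of $P_kM_i$ are independent. They are functions of $E_{ik}$, so conditioning on a typical value of $X_{i,-k}$ leaves their joint law unchanged. After conditioning, they are nonconstant, continuously differentiable functions of one variable with a positive density. Each marginal law then has a nonzero absolutely continuous part. Their joint law, however, is carried by a continuously differentiable curve, which has planar measure zero. This rules out independence.

Let $G_i$ be the space $G$ of Lemma A2 for $M_i$. Being Gaussian, $P_kG_i$ has dimension at most one. A function annihilated by every $P_k$ depends on no coordinate, so $G_i$ is finite-dimensional and Lemma A2(c) applies. Finally, $P_kM_i$ is the sum of $P_k\Gamma_i$ and some joint eigenspaces in $N_i$. These are mutually independent, so at most one is nonzero. □

LEMMA A4. *Let $U$ and $U'$ be correlation matrices with $U\Delta=\Delta U'$, where $\Delta$ is diagonal. On each connected component $I$ of $U$, the value $|\Delta_{ii}|$ is constant. If it is nonzero, then $I$ is also a component of $U'$, and on $I$ the two matrices are conjugate by a sign matrix.*

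*Proof.* Transposition gives $\Delta U=U'\Delta$, so $U\Delta^2=\Delta U'\Delta=\Delta^2U$. This proves the first assertion. The rest follows from $U'_{ij}=U_{ij}\Delta_{jj}/\Delta_{ii}$ for $i\in I$. □

We also use two elementary facts, in which extrema need not be strict. A function on $\mathbb R$ has at most countably many local extreme values, since each is its maximum or minimum on an interval with rational endpoints. A continuous function with no local extremum is strictly monotone.

### *Proof of Theorem* 3

If $X$ is matrix-nonparanormal, Condition 2 makes the $f_{ik}$ homeomorphisms. Then (1) gives (4), after changing the sign of $E_{ik}$ whenever $f_{ik}$ is decreasing.

Conversely, apply Lemma A3 to $P_1,\ldots,P_q$. Put $K_i=\{k:P_k\Gamma_i\ne\{0\}\}$. Let $N_{iJ}$ be the subspace of $N_i$ on which $P_k=1$ for $k\in J$ and $P_k=0$ otherwise. Since $\bigcap_k\ker P_k=\{0\}$, we have $\dim\Gamma_i\leqslant|K_i|$ and $N_{i\emptyset}=\{0\}$. By Lemma A3, the set $K_i$ and the sets $J$ with $N_{iJ}\ne\{0\}$ are pairwise disjoint.

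*Step* 1: *counting dimensions.* At any point, the gradients of the functions in $N_{iJ}$ span at most one dimension. Indeed, for $k\in J$, a pair of these functions takes all its values on a single line parallel to axis $k$, so its range has empty interior. The maximal rank $d$ of the gradients of $M_i$ therefore satisfies
$$
d\leqslant\dim\Gamma_i+\#\{J:N_{iJ}\ne\{0\}\}\leqslant q.
$$
Choose $d$ functions whose gradients are independent near some point. By maximality, their gradients span all the others there. If $d<q$, the implicit function theorem gives a nonconstant differentiable path along which these functions, and hence all of $M_i$, are constant. This contradicts Condition 3. Thus $\dim\Gamma_i=|K_i|$, and the sets $J$ that occur are exactly the singletons outside $K_i$.

*Step* 2: *entries outside $K_i$.* If $k\notin K_i$, the elements of $P_kM_i=N_{i\{k\}}$ are functions of $x_k$ alone and also functions of the error alone. They cannot all be constant on an interval of $x_k$. Otherwise all of $M_i$ would be constant along a segment, because $(1-P_k)M_i$ does not depend on $x_k$.

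For fixed $e$, they are all constant on the connected set $\{r_{ik}(z,e):z\in\mathbb R^{q-1}\}$, which is therefore a point. Thus $X_{ik}$ is a function of $E_{ik}$, and is measurable with respect to the cell
$$
\mathcal W_k=\sigma(E_{*k})\cap\bigcap_{l\ne k}\sigma(X_{*,-l}).
$$

*Step* 3: *entries in $K_i$.* For $k\in K_i$, let $\epsilon_{ik}$ be a unit vector spanning $P_k\Gamma_i$. No nonzero element of $\Gamma_i$ is orthogonal to all these vectors, so by Step 1 they form a basis. Let $(z_{ik})$ be the dual basis. Since $P_lz_{ik}=0$ for $l\ne k$, we have $z_{ik}=\zeta_{ik}(X_{ik})$ for a continuous nonconstant $\zeta_{ik}$. With $b^i_{kl}=\mathrm{cov}(\epsilon_{ik},\epsilon_{il})$,
$$
\epsilon_{ik}=\zeta_{ik}(X_{ik})+\sum_{l\in K_i\setminus\{k\}}b^i_{kl}\,\zeta_{il}(X_{il}).\tag{A6}
$$
Some coefficient in the sum is nonzero, because $\epsilon_{ik}$ is not a common eigenvector.

The left side of (A6) is a function $\eta(E_{ik})$, and the identity holds at every point. If $\zeta_{ik}$ had a local extremum, then $\eta$ would have a corresponding local extremum for every value of $X_{i,-k}$. The extreme values would fill an interval, which is impossible. Hence $\zeta_{ik}$ is strictly monotone, and $X_{ik}$ is measurable with respect to $\Gamma=\sum_i\Gamma_i$.

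By Lemma A2 applied to $\sum_iM_i$, the space $\Gamma$ is Gaussian and $\sigma(\Gamma),\mathcal W_1,\ldots,\mathcal W_q$ are independent. Condition 4 and $q\geqslant2$ now force $K_i=\{1,\ldots,q\}$ for all $i$.

*Step* 4: *Kronecker structure.* Put $U_k=\mathrm{cov}(\epsilon_{*k})$ and $\Delta_{kl}=\mathrm{diag}(b^1_{kl},\ldots,b^p_{kl})$. The projections are self-adjoint on $\Gamma$, and $P_k\epsilon_{jl}=b^j_{kl}\epsilon_{jk}$. Applying first $P_k$ and then $P_l$ gives
$$
\mathrm{cov}(\epsilon_{*k},\epsilon_{*l})=U_k\Delta_{kl}=\Delta_{kl}U_l.\tag{A7}
$$
Any partition of the $\epsilon_{ik}$ into uncorrelated sets induces the same partition of their row-wise dual bases. Condition 4 therefore excludes such a partition.

Let $I$ be a component of $U_1$, and let $J$ be the set of $k$ for which $I$ is a component of $U_k$. By (A7) and Lemma A4, the variables indexed by $I\times J$ are uncorrelated with all the others. Hence every $U_k$ is connected. The graph joining $k$ and $l$ when $\Delta_{kl}\ne0$ must also be connected.

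Lemma A4 now allows us to change the signs of the $\epsilon_{ik}$ so that all $U_k$ equal one matrix $U$. Each $\Delta_{kl}$ then commutes with $U$, so $\Delta_{kl}=B_{kl}I_p$. Thus $\epsilon\sim\mathrm{MN}(0;U,B)$, and $z=\epsilon B^{-1}\sim\mathrm{MN}(0;U,B^{-1})$. The matrix $U$ is nonsingular because $z$ has full support. □

### *Proof of Theorem* 4

If (b) fails, transform two columns to the same centred normal law and rotate them through half a right angle.

If (a) fails, then for two entries $(s,t)$ of one row, ranging over a rectangle, the joint density has the form $a(s)b(t)c$, where $c$ depends only on the other entries. Use antiderivatives of $a$ and $b$ as coordinates. Rotate circles about an interior point through an angle that varies continuously with the radius and vanishes outside a small disc. This homeomorphism preserves the law of $S$ and is not entrywise. Both conditions are therefore necessary.

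For sufficiency, let $T$ be as in the definition of identifiability. Let $P_k$ and $Q_l$ split single columns of $S$ and $T$ from the rest. Lemma A3 applies with $X=S$, since $S_{ik}=E_{ik}$ is a row-wise regression. On $M_i$ we have $\sum_kP_k=\sum_lQ_l=1$.

The space $P_kM_i$ generates the shared part of entry $i$ in column $k$, and is nonzero by Condition 4. Label this entry $0$ if the space is a line in $\Gamma_i$, and label it $l$ if the space is $P_kQ_lN_i$. By Lemma A2, the groups of shared parts with different labels are independent. Proposition 1(i) then shows that the density of column $k$ factorizes over these groups. By Condition 4, the label depends only on $k$. Let $K$ be the set of columns with label $0$.

There is an open set on which $M_i$ separates points, because each $P_kM_i$ contains a function of $s_k$ with nonzero derivative somewhere. Hence no $Q_lM_i$ is zero. Every summand in
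$$
\sum_{l=1}^q\bigl[\dim Q_l\Gamma_i+\#\{k:k\text{ has label }l\}\bigr]=q
$$
is therefore equal to one. The nonzero labels are distinct, and for each unused label $l$ the space $Q_l\Gamma_i$ is a line.

Suppose that $K$ is nonempty. Let $\zeta_{ik}(s_k)$ and $\zeta'_{il}(t_l)$ be unit vectors spanning the lines $P_k\Gamma_i$ and $Q_l\Gamma_i$. Then
$$
\zeta'_{il}(t_l)=\sum_{k\in K}(O_i)_{kl}\,\zeta_{ik}(s_k),\qquad
\zeta_{ik}(s_k)=\sum_l(O_i)_{kl}\,\zeta'_{il}(t_l),
$$
where $O_i$ is orthogonal. No entry of $O_i$ equals $\pm1$, since there is no common eigenvector.

Each $\zeta_{ik}$ is strictly monotone. Otherwise fix $s_k$ at a local extremum, and choose $l$ and $m\ne k$ with $(O_i)_{kl}(O_i)_{ml}\ne0$. As $s_m$ varies, $\zeta'_{il}(t_l)$ fills an interval. We may therefore choose a point at which $t_l$ is not a local extremum of $\zeta'_{il}$. Moving $t_l$ alone produces both larger and smaller values of $\zeta_{ik}$ arbitrarily near this point, a contradiction.

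Let $U_k$ and $U'_l$ be the correlation matrices of the normal vectors $\zeta_{*k}$ and $\zeta'_{*l}$. Each $U_k$ is connected by Condition 4. Computing their cross-covariance in two ways gives $U_k\Delta=\Delta U'_l$, where $\Delta_{ii}=(O_i)_{kl}$. Choose $k\ne m$ and $l$ with $(O_1)_{kl}(O_1)_{ml}\ne0$. By Lemma A4, both $U_k$ and $U_m$ are conjugate to $U'_l$ by sign matrices. This contradicts (b), so $K$ is empty.

After permuting the columns of $T$, we have $P_kM_i=Q_kM_i$ for all $i$ and $k$. Fix a row. If entry $k$ is not flat, then $s_k$ is constant on each connected set $\{t_k=c\}$, because all of $P_kM_i$ is constant there. Hence $s_k=\eta_k(t_k)$ with $\eta_k$ continuous. Each set $\{s_k=c\}$ is connected and has empty interior, so $\eta_k^{-1}(c)$ is a point. Thus $\eta_k$ is a homeomorphism.

By (a), at most one entry $k$ remains, and $s_{-k}$ and $t_{-k}$ determine each other. For fixed $s_{-k}$, the map $s_k\mapsto t_k$ is then a homeomorphism of $\mathbb R$, whose direction is constant by continuity. Both $S_{ik}$ and $T_{ik}$ are independent of $S_{i,-k}$. For almost every $s_{-k}$, this map is therefore the unique monotone map in that direction between their laws. By continuity it does not depend on $s_{-k}$. □

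### *Proof of Corollary* 3

Each representation (5) gives a homeomorphism between a row and its errors. If $T$ is the error matrix of a second representation, Theorem 4 shows that $T_{i\tau(k)}$ is a strictly monotone function of $S_{ik}$.

Now $T_{i\tau(k)}$ varies with $X_{i\tau(k)}$, whereas $S_{ik}$ depends only on $X_{ik}$ and its parents. Hence $\tau(k)$ is $k$ or a parent of $k$, and acyclicity forces $\tau$ to be the identity. The parents are exactly the other coordinates on which the error depends, so the graphs agree. Both errors increase with $X_{ik}$, and inverting them gives the assertion about $r_{ik}$. □
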